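# Lookahead Pathology for UCT and AlphaZero at Every Exploration Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** We strengthen the result of Nguyen and Ramanujan [2024] that UCT can choose worse moves as its budget $N$ grows, even when positions are evaluated by their exact minimax values. Their proof needs an exploration constant $c\ge\sqrt{N^3/(2\log N)}$, which leaves the constants used in practice open. We prove that this pathology occurs for every fixed $c>0$. On their own game, the probability of a correct move falls from $1$ to $o(1)$ when the branching factor is large. On a binary game of depth $D$, both UCT and AlphaZero's search recommend a losing move at every budget between a constant and $2^{\Omega(D)}$. We also determine the largest budget at which UCT can be wrong on a binary game of depth $D$. It is $2^{\Theta(D^2)}$ without draws, and $\exp(\dots\exp(1)\dots)$ with $D/2\pm O(1)$ exponentials when draws are allowed.

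## 1 Introduction

A search is *pathological* when more effort leads to worse decisions [Nau, 1982]. After fixing the setting, we analyse one simple game and establish pathology for UCT and AlphaZero. We then prove matching bounds on how late it can occur.

Our method comes from the analysis by Orseau and Munos [2024] of the $D$-chain of Coquelin and Munos [2007]. They write down the selection inequalities along the first trajectory to reach the end of a chain, and use a weak recurrence on the visit counts to start a stronger one. Their chain diverts the search with $D$ distinct terminal rewards. With only two or three outcomes, we must instead build the diversions from losing positions, which the search eventually refutes.

## 2 Games and search

A game is a finite tree. Each internal node belongs to Max or Min, and each leaf has an outcome $0$, $\frac12$ or $1$ (a loss, draw or win for Max). Let $v(s)$ be the minimax value of node $s$.

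Except in Section 5, games are binary and a player may move several times in a row, as happens when forced replies are skipped. We write $\mathrm{Max}(G,G')$ for a Max node with subgames $G$ and $G'$, and likewise for Min. The *mirror* $\bar G$ exchanges the players and replaces each outcome $u$ with $1-u$.

A trajectory descends from the root until it reaches a leaf or a node not visited before. It returns the exact value of that node to every node on its path. At a Max node with $n$ earlier visits, UCT [Kocsis and Szepesvári, 2006] selects the child $i$ with the largest index
$$B_i=X_i+\frac{\kappa}{\sqrt{m_i}},\qquad \kappa=c\sqrt{\ln n},$$
where $m_i$ is the visit count of $i$ and $X_i$ is its mean return. Min uses $1-X_i$ in place of $X_i$. Unvisited children come first, and ties go to the left.

After $N$ trajectories, the search recommends the root's child with the best mean, or the one with the most visits. All our results hold for both rules. The budget $N$ is *wrong* if the recommended move is suboptimal.

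The sequence of returns of a node $s$ depends only on its subtree. Let $S_s(n)$ be the sum of the first $n$ returns and $X_s(n)=S_s(n)/n$. Then $S_{\bar G}(n)=n-S_G(n)$.

Suppose that Max selects a child $i$ with count $k\ge1$ while a sibling $i'$ has count $k'$. Then $k'\geq1$ and
$$X_i(k)+\frac{\kappa}{\sqrt k}\ \ge\ X_{i'}(k')+\frac{\kappa}{\sqrt{k'}}.\tag{1}$$
We will use two consequences:
$$\sqrt{k'}\ \ge\ \frac{\sqrt k}{1+S_i(k)/(\kappa\sqrt k)}\ \ge\ \sqrt k-\frac{S_i(k)}{\kappa},\tag{2}$$
$$k>k'\ \Longrightarrow\ X_i(k)>X_{i'}(k').\tag{3}$$
By (3), when the root of a binary game selects its strictly more visited child, both rules recommend that child at that moment.

The positive constants $a$ (small) and $C$ (large) depend only on the algorithm's parameters. They may change from line to line unless they carry a subscript.

**Remark 1.** Replacing a leaf with a subtree of constant outcome changes no return, so our trees can be made complete. Minimax backups of exact values would never err, so the errors below come from averaging. Ramanujan et al. [2010] already observed that averaging makes recovery from poor early choices costly.

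## 3 The $\ell$-line game

Let $\Lambda_0$ be a leaf with outcome $1$, and let $\Lambda_{\ell+1}=\mathrm{Max}(\Lambda_\ell,0)$. The nodes of value $1$ form the *spine*. We show that this won game looks lost for about $2^\ell$ visits.

Consider the trajectory that first reaches the spine node at depth $h$, where $1\le h\le\ell$. Just before it, let $k_j$ be the count of the spine node $j$ levels higher, and let $z_j$ be the count of that node's sibling leaf. Then $k_{j+1}=1+k_j+z_j$, so $k_j\ge j$. The returns of this spine node sum to exactly $j$. Hence (2) gives, for $1\le j<h$,
$$k_{j+1}\ge k_j\left(1+\frac1{(1+y_j)^2}\right),\qquad y_j=\frac{j}{c\sqrt{k_j\ln(j+1)}}.$$
We apply this recurrence three times.

1. From $k_j\ge j$ we get $y_j^2=o(j)$. Thus $k_{j+1}\ge(1+3/j)k_j$ for large $j$, and $k_j\ge aj^3$.
2. It follows that $y_j\to0$, so $k_j\ge a(3/2)^j$.
3. It follows that $\sum_jy_j\le C$. Since $k_{j+1}\ge2k_j/(1+y_j)^2$, we get $k_j\ge a_02^j$ for some $a_0\in(0,1)$.

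Reaching depth $h$ on the spine therefore takes more than $a_02^h$ visits, and
$$S_{\Lambda_\ell}(m)\le C\ln(em)\qquad\text{for }1\le m\le a_02^\ell.\tag{4}$$

We will also need a converse. Put $\varepsilon_j=(j+2)^{-2}$. Let $U_j$ be the supremum of the counts $m$ with $X_{\Lambda_j}(m)<\varepsilon_j$, or $0$ if there are none, and let $u_\ell=\sum_{j<\ell}U_j$.

Suppose that, within the first $m$ visits to $\Lambda_\ell$, the leaf beside $\Lambda_j$ is selected at count $z\ge1$ while $\Lambda_j$ has count $k'$. By (1), $z\le k'$ and $X_{\Lambda_j}(k')\le c\sqrt{(\ln m)/z}$. Therefore
$$z\le\max\{U_j,\ c^2\varepsilon_j^{-2}\ln m\}.$$
These leaves supply all the zero returns. So $X_{\Lambda_\ell}(m)<\varepsilon_\ell$ implies, using $\ln(em)\le2\sqrt m$,
$$(1-\varepsilon_\ell)m\le u_\ell+C(\ell+2)^5\ln(em)\le u_\ell+\varepsilon_\ell m+C(\ell+2)^{12}.$$
Thus $u_{\ell+1}\le(2+4\varepsilon_\ell)u_\ell+C(\ell+2)^{12}$. The $\varepsilon_\ell$ are summable, so $u_\ell\le C2^\ell$ and
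$$X_{\Lambda_\ell}(m)\ge(\ell+2)^{-2}\qquad\text{for }m\ge C_02^\ell.\tag{5}$$

## 4 UCT and AlphaZero pathology

In the game $F_\ell=\mathrm{Max}(\Lambda_\ell,\bar\Lambda_\ell)$, the left move wins and the right move loses. At budget $4$, UCT recommends the left move.

Consider budgets $N\le a_02^\ell$. By (4), there is a constant $m_0$ such that, once both counts reach $m_0$, the left mean is at most $\frac14$ and the right mean is at least $\frac34$.

When the root's count exceeds a suitable constant, a child with fewer than $m_0$ visits is always selected, because its bonus exceeds its sibling's by more than $1$. So both counts reach $m_0$ within a constant number of trajectories. From then on, the winning move is selected only when its bonus is at least $\frac12$, so it receives $O(\ln N)$ visits. For all large $N$, it has both the lower mean and the lower count.

AlphaZero's search [Silver et al., 2017] uses instead
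$$B_i=X_i+cP_i\frac{\sqrt n}{1+m_i},$$
where $P_i$ is the prior probability of move $i$. We assume only that $P_i\ge p>0$ for every move, and that unvisited children are given a default mean in $[0,1]$.

On the trajectory of Section 3, with $n=k_{j+1}$, the selection inequality gives $cp\sqrt n/(1+z_j)\le(j+c\sqrt n)/k_j$. Hence
$$k_{j+1}\ge k_j\left(1+\frac p{1+y_j}\right),\qquad y_j=\frac j{c\sqrt{k_j}}.$$
As before, $k_j\ge j$ yields $k_j\ge aj^3$. Then $y_j\to0$, so $k_j\ge a(1+p/2)^j$. Thus (4) holds for $m\le a(1+p/2)^\ell$, and so does its mirror image. The argument at the root is unchanged, except that the winning move receives $O(\sqrt N)$ visits. We have proved the following.

**Theorem 1.** *For every $c>0$ there are constants $N_0$ and $a$, independent of $\ell$, such that UCT recommends the losing move of $F_\ell$ at every budget $N_0\le N\le a2^\ell$. The same holds for AlphaZero's search at every budget $N_0\le N\le a(1+p/2)^\ell$, with constants depending on $c$ and $p$.*

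For example, this applies to a perfect value network together with a prior that puts $99\%$ on the optimal move everywhere. Used greedily without search, either network would play perfectly.

## 5 Critical win-loss game pathology

The theorem of Nguyen and Ramanujan [2024] concerns their *critical win-loss game* with critical rate $1$. They choose $c$ large enough to make UCT search breadth-first, and suggest from experiments that this condition can be weakened.

The game is a complete $b$-ary tree, here of depth at least $3$. Players alternate, and the root is a Max node of value $1$. If the player to move is losing, all children keep the node's value. Otherwise exactly one child keeps it, at an independent uniform position, and the others have the opposite value.

At budget $b+2$, UCT is certainly correct. Now fix $c>0$ and $0<\theta<\theta'<1$, take $N=\lfloor\theta b^3\rfloor$, and let $b\to\infty$. Once all the children of a node have been visited, its $\kappa$ is at least $\kappa_0=c\sqrt{\ln b}$, which tends to infinity.

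Condition on the values at depths $1$ and $2$. After $k$ visits, with $1\le k\le b+1$, a depth-2 node of value $0$ has sum $0$. A depth-2 node of value $1$ has sum $1+\mathbf 1\{V\le k-1\}$, where the positions $V$ are independent and uniform on $\{1,\dots,b\}$. Each child $i$ of the root has $b$ or $b-1$ children of value $1$. Let $\Phi_i(x)$ be the number of them with $V\le x$.

**Visit counts.** Suppose that the Min node $i$ selects a child with count $k\ge1$ while another has count $k'$, and that all its children have counts at most $b$. Its selection rule gives $\kappa/\sqrt k\ge\kappa/\sqrt{k'}-2/k'$. For large $b$ this implies $\sqrt k\le\sqrt{k'}+4/\kappa_0$, so $k-k'\le o(\sqrt b)$.

By induction on $m\le\theta'b^2$, after $m$ visits to $i$ all its children have counts $m/b+o(\sqrt b)$, and these are at most $b$. Hence $S_i(m)\le2b+1$. Moreover, for some deterministic $\delta=o(\sqrt b)$ and all $b<m\le\theta'b^2$,
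$$b-1+\Phi_i(m/b-\delta)\le S_i(m)\le b+1+\Phi_i(m/b+\delta).\tag{6}$$

At the root, (2) shows that the square roots of any two counts differ by at most $1+(2b+1)/\kappa_0=o(b)$. By induction, the counts stay below $\theta'b^2$ up to budget $N$. At that budget, and at the last selection of any child, they all lie in a deterministic interval $I=\theta b^2(1\pm o(1))$.

**Means.** Write $\Phi_i(\theta b)=\theta b+\sqrt b\,Z_i$. Donsker's theorem states that the centred empirical distribution function of $n$ independent uniform variables, multiplied by $\sqrt n$, converges in law to a Brownian bridge [Billingsley, 1999].

The $Z_i$ are thus independent and asymptotically $\mathcal N(0,\theta(1-\theta))$. Since the bridge is continuous, $\Phi_i(x)=x+\sqrt b(Z_i+o_P(1))$ uniformly over $x=\theta b+o(b)$. Put $u=\sqrt b/(\theta b^2)$. For each fixed $i$, (6) gives, uniformly over $m\in I$,
$$X_i(m)=\frac1b+\frac bm+u\,(Z_i+o_P(1)).\tag{7}$$

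Let $\star$ be the winning child and $i$ a losing child, with final counts $m_\star$ and $m_i$. Set $\Delta=Z_i-Z_\star$ and $f_\kappa(m)=b/m+\kappa/\sqrt m$. This function is decreasing, and on $I$ one visit changes it by $o(u)$. Applying (1) at the last selections of $\star$ and of $i$, with parameters $\kappa$ and $\kappa'$, gives
$$f_\kappa(m_\star)-f_\kappa(m_i)\ge u(\Delta-o_P(1)),\qquad f_{\kappa'}(m_\star)-f_{\kappa'}(m_i)\le u(\Delta+o_P(1)).$$

Suppose that $\Delta>0$. Outside an event of vanishing probability, the first inequality gives $m_i>m_\star$. The second then gives
$$\frac b{m_\star}-\frac b{m_i}=O(1)\left(\frac1{\sqrt{m_\star}}-\frac1{\sqrt{m_i}}\right)=O_P(u/\kappa_0)=o_P(u).$$
By (7), child $i$ also has the larger mean, outside another event of vanishing probability.

Comparing $\star$ with any fixed number $r$ of losing children, we see that $\star$ is recommended with probability at most $1/(r+1)+o(1)$. As $r$ is arbitrary, we conclude as follows.

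**Theorem 2.** *Fix $c>0$ and $\theta\in(0,1)$. On the critical win-loss game, UCT recommends the winning move with probability $1$ at budget $b+2$. At budget $\lfloor\theta b^3\rfloor$, this probability tends to $0$ as $b\to\infty$.*

**Remark 2.** The branching factor required depends on $c$. We do not determine the behaviour of this particular game when $b$ and $c$ are both fixed and $N\to\infty$.

## 6 UCT upper bounds

We return to binary games. Let $N_2(D)$ be the largest wrong budget of UCT over games of depth at most $D$ without draws, and let $N_3(D)$ be the same with draws allowed.

First, every node $s$ whose subtree has depth at most $d$ satisfies
$$X_s(n)\ge v(s)2^{-d}\qquad\text{for all }n\geq1.\tag{8}$$
This is clear for leaves. For the induction, put $\lambda=v(s)2^{1-d}$. At a Min node, both children always have mean at least $\lambda$. At a Max node, an optimal child does. If its sibling has at most one more visit, then $S_s(n)\ge\lambda n/2$. Otherwise, (3) at the sibling's last selection gives $S_s(n)\ge\lambda(n-1)\ge\lambda n/2$.

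Among the first $n$ trajectories through $s$, let $W_s(n)$ count those that make a suboptimal move at or below $s$. Let $K(s)$ be the least $K\ge1$ such that $W_s(n)\le K\ln(en)$ for all $n$. Every other trajectory returns $v(s)$, so
$$|S_s(n)-nv(s)|\le W_s(n)\le K(s)\ln(en)\le2K(s)\sqrt n.\tag{9}$$

We bound $K(s)$ in terms of the larger constant $K$ of its two children. By symmetry, assume that $s$ belongs to Max. If both children are optimal, then $K(s)\le2K$. Otherwise, call the optimal child $g$ and the worse child $w$. Then $W_s(n)\le K\ln(en)+k+1$, where $k$ is the count of $w$ at its last selection. We may assume $k\ge1$.

If $v(w)=0$, then (1), (8) and (9) give
$$2^{-d}\le\frac{K\ln(en)}k+c\sqrt{\frac{\ln n}k}.$$
In both cases so far,
$$K(s)\le C4^dK.\tag{10}$$

The remaining case is $v(g)=1$ and $v(w)=\frac12$. Let $J$ be the least number $J\ge1$ with $S_g(m)\ge m/2-J\sqrt m$ for all $m$. By (9), $J\le2K(g)$. If $\kappa<2J$ at the last selection of $w$, then $k\le\exp(4J^2/c^2)$. Otherwise the index of $g$, at its count $k'$, is at least
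$$\max\left\{\frac12+\frac1{\sqrt{k'}},\ 1-\frac{2K}{\sqrt{k'}}\right\}\ge\frac12+\frac1{8K}.$$
The index of $w$ is at most $\frac12+(2K+\kappa)/\sqrt k$. Hence $k\le64K^2(2K+\kappa)^2$, and
$$K(s)\le CK^4+\exp(4J^2/c^2).\tag{11}$$

**Without draws.** Only (10) occurs, so every node has
$$K(s)\le 2^{O(D^2)}.\tag{12}$$
Let $K$ be this bound, and consider a Max root with one winning and one losing move. For $N\ge C4^DK^2$, (9) shows that the winning move has most of the visits and a mean above $1-2^{-D}$. By the mirror of (8), the losing move has mean at most $1-2^{-D}$. Therefore
$$N_2(D)\le2^{O(D^2)}.\tag{13}$$

**With draws.** Let $K_d$ be the largest $K(s)$ over games of depth at most $d$. In (11) we have $J\le C4^dK_{d-2}$ for $d\geq2$. Indeed, if $g$ is a leaf, then $J=1$. If both children of $g$ have value at least $\frac12$, applying (9) to them gives $J\le4K_{d-2}$. Otherwise $g$ is a Max node with a child of value $0$, and (10) applies to $g$. Thus
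$$K_d\le C4^dK_{d-1}^4+\exp(C16^dK_{d-2}^2).$$
Take a large constant $q_0$, and set $q_1=q_0^5$ and $q_d=\exp(q_{d-2}^3)$. Induction gives $q_d\ge q_{d-1}^5$, and then $K_d\le q_d$.

Once the root's count exceeds $\exp(CK_D^2)$, a child with at most $64K_D^2$ visits is always selected. After both counts exceed $64K_D^2$, (9) puts each mean within less than $\frac14$ of its value. It also puts any suboptimal move in the minority. So $N_3(D)\le\exp(Cq_D^2)$.

Write $\mathrm{Tow}(x)=\exp(\dots\exp(1)\dots)$ with $\lfloor x\rfloor$ exponentials. Since $4q_d^3\le\exp(4q_{d-2}^3)$, we obtain
$$N_3(D)\le\mathrm{Tow}(D/2+O(1)).\tag{14}$$

## 7 UCT lower bound without draws

A line looks lost, so a losing sibling keeps attracting visits until its own mean becomes exponentially small. We use this to multiply the number of misleading returns by $2^{\Omega(D)}$, and repeat $\Omega(D)$ times.

Call a draw-free game $G$ of value $1$ *$(\mu,\nu,M)$-misleading* if
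$$S_G(n)\ge\mu n\quad(n\ge1),\qquad n-S_G(n)\ge\min\{\nu n,M\}\quad(n\ge3).$$
Take such a game, with $\nu$ below a sufficiently small constant and
$$\mu\le\nu,\qquad\nu^{-3/2}\le M\le e^{1/\nu}.\tag{15}$$
Set $T=\lfloor M/\nu\rfloor$. Choose the least $\ell$ for which $R=\lfloor a_02^\ell\rfloor\ge16c^2\nu^{-2}\ln T$, and define
$$G'=\mathrm{Max}(\Lambda_\ell,\bar G).$$
We have $2^\ell\le C\nu^{-2}\ln T$. By (15), $\ell\le C\ln(1/\nu)$, and $2^\ell/T\to0$ uniformly as $\nu\to0$.

**The line is starved.** During the first $T$ visits to $G'$, the index of $\bar G$ is at least $\nu$. Its mean ensures this at counts $3,\dots,T$, and its bonus does so at smaller counts. By (4), the index of the line at count $R$ is at most $C\ln(eR)/R+\nu/4<\nu$.

So the line receives at most $R$ of these visits, and $\bar G$ receives at least $T/2>R+1$. By (3) at the last selection of $\bar G$, the game $G'$ has a wrong budget of at least $T/2\ge M$.

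**The mean stays away from $0$.** We claim that $S_{G'}(n)\ge a\nu n$ for all $n$. The first return is $1$, so we may assume $n\ge1/\nu$.

Once $G'$ has at least $T/2$ visits, (5) shows that the index of the line is at least
$$\min\left\{(\ell+2)^{-2},\ c\sqrt{\frac{\ln(T/2)}{C_02^\ell}}\right\}\ge a\nu.$$
Let the *reference child* be $\bar G$ if $n\le T$, and the line if $n>T$. If it has at least $n/6$ visits, its mean is at least $\nu$, by the hypothesis on $G$ or by (5). The claim follows in this case.

Otherwise, the other child was last selected at a count $k\ge2n/3$, more than four times the reference child's count. By (1), its mean was then at least half the reference child's index, and hence at least $a\nu/2$. The claim follows again.

**The mean stays away from $1$.** Let $3\le n\le T$, and let $m$ and $m'$ be the counts of $\bar G$ and of the line. The former has returned $S_G(m)\ge\mu m$ zeros, including its first return. By (4), the latter has returned at least $\mu(m'-C)$ zeros. Hence
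$$n-S_{G'}(n)\ge\max\{1,\mu(n-C)\}\ge\mu n/2.$$

**The number of zeros grows.** At $n=T$ we have $m\ge T/2$. If $S_G(m)\ge T/4$, then $G'$ has returned at least $T/4$ zeros. Otherwise $G$ itself returns at least $T/4$ zeros in its first $T$ visits. So, for a constant $a_1\in(0,1)$,
$$G\text{ or }G'\text{ is }\left(a_1\mu,\ a_1\mu,\ \frac M{5\nu}\right)\text{-misleading}.\tag{16}$$

To start this recurrence, take $G=\Lambda_r$ with $r$ large. By (4) and (8), it is $(2^{-r},M^{-2/3},M)$-misleading for $M=a_02^r/4$, and (15) holds. Put $\mu_i=a_1^i2^{-r}$. One application of (16) gives a $(\mu_1,\mu_1,M_1)$-misleading game with $M_1=M^{5/3}/5\ge\mu_1^{-3/2}$.

Apply the construction $r$ more times, with $M_{i+1}=M_i/(5\mu_i)$. Condition (15) persists, because $M_{i+1}\ge\mu_i^{-5/2}/5\ge\mu_{i+1}^{-3/2}$ and $\ln M_i=O(r^2)\le1/\mu_i$.

All the lines have length $O(r)$, and each application adds one node above its two subgames. The last game $G'$ therefore has depth $O(r)$ and a wrong budget of at least $M_r=2^{\Omega(r^2)}$. Together with (13), this proves the following.

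**Theorem 3.** *For every $c>0$, $N_2(D)=2^{\Theta(D^2)}$.*

## 8 UCT lower bound with draws

If Min can take a draw instead of a win that looks bad, the position looks drawn for exponentially longer. We offer such a position to Max, and arrange for it to be refuted while Max's winning move is still neglected. The combined game then looks bad in its turn, at a much larger count.

Fix a sufficiently large constant $\ell$. Let $H_1=\Lambda_\ell$ and $H_2=\Lambda_{\ell^4}$, and for $j\ge2$ let
$$Y_j=\mathrm{Min}\left(\bar H_{j-1},\tfrac12\right),\qquad H_{j+1}=\mathrm{Max}(H_j,Y_j).$$
Then $v(H_j)=1$, $v(Y_j)=0$, and $H_j$ has depth at most $\ell^4+j$. Define
$$x_0=\ell^3,\qquad x_1=\exp(\ell^3),\qquad x_{j+1}=\exp(x_{j-1}^3).$$
By induction, $x_{j+1}\ge x_j^2$. Put $\eta_j=(1-2^{-j})/10$. We show that there are counts $t_j$, and a constant $C_1$ independent of $\ell$, such that

- (i) $K(H_j)\le x_j$;
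- (ii) $X_{H_j}(t_j)\le\eta_j$;
- (iii) $S_{H_j}(n)\le0.6n+C_1j$ for $n\le t_j$;
- (iv) $t_j\ge x_{j-1}^4$.

For $j=1,2$, these follow from (4) and (12), with $t_1=\lfloor a_02^\ell\rfloor$ and $t_2=\lfloor a_02^{\ell^4}\rfloor$. Assume that they hold up to some $j\ge2$. From (i), (ii) and (9) we get $0.9t_j\le2x_j\sqrt{t_j}$, so $t_j\le5x_j^2$.

For (i), the mirror of (11), with $J\le2x_{j-1}$, gives $K(Y_j)\le\sqrt{x_{j+1}}$. Also $K(H_j)\le x_j\le\sqrt{x_{j+1}}$. Then (10) gives
$$K(H_{j+1})\le C4^{\ell^4+j+1}\sqrt{x_{j+1}}\le x_{j+1}.$$

Let $t_{j+1}$ be the count of $H_{j+1}$ just before it selects $H_j$ for the $(t_j+1)$th time, and let $k$ be the count of $Y_j$ at that moment. This moment exists by (9). We have $t_{j+1}=1+t_j+k$ and $k\le2x_{j+1}\sqrt{t_{j+1}}$, so $t_{j+1}\le x_{j+1}^3$. Thus $\kappa^2\le3c^2x_{j-1}^3$ at this selection, and (1) and (iv) yield
$$X_{Y_j}(k)+\frac\kappa{\sqrt k}\ \le\ \eta_j+\frac{2c}{\sqrt{x_{j-1}}}\ \le\ \eta_{j+1}-\frac1{t_j}.\tag{17}$$
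Both children therefore have mean at most $\eta_{j+1}-1/t_j$. Adding the first return of $H_{j+1}$ proves (ii).

For (iii), note that $Y_j$ reselects $\bar H_{j-1}$ only when that child's mean is at most $\frac12$ plus its bonus. Looking at its last selection, we get, for all $n$,
$$S_{Y_j}(n)\le\frac n2+c\sqrt{n\ln n}+1\le0.6n+C_1-1.$$
Up to count $t_{j+1}$, the child $H_j$ has at most $t_j$ visits. Adding its bound and the first return proves (iii).

For (iv), the right side of (17) is below $\frac1{10}$, so
$$S_{Y_j}(k)\le k/10,\qquad k\ge100c^2\ln t_j\ge100c^2\ell^32^j.$$
Suppose that $\ln k\le t_{j-1}/(100c^2)$. During the first $k$ visits to $Y_j$, Min's index for $\bar H_{j-1}$ at count $t_{j-1}$ is at most $0.1+0.1$. This is below the index of the draw, so that child receives at most $t_{j-1}$ visits. By (iii),
$$S_{Y_j}(k)\ge0.4(k-1)-C_1j>k/10,$$
a contradiction. Hence
$$t_{j+1}\ge k\ge\exp\left(\frac{t_{j-1}}{100c^2}\right)\ge\exp\left(\frac{x_{j-2}^4}{100c^2}\right)\ge\exp(4x_{j-2}^3)=x_j^4,$$
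which completes the induction.

Finally, $k-1>5x_j^2\ge t_j$. So (3) applies at the $k$th selection of the losing move $Y_j$, and $H_{j+1}$ has a wrong budget of at least $x_j\ge\mathrm{Tow}(j/2)$. Its depth is $j+O(1)$. Together with (14), this proves the following.

**Theorem 4.** *For every $c>0$ there is a constant $C$ such that, for all large $D$,*
$$\mathrm{Tow}(D/2-C)\le N_3(D)\le\mathrm{Tow}(D/2+C).$$

On all these binary games, evaluating the two children of the root and stopping would find an optimal move.
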